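# How Much Reward Bias Is Enough: Sharp Regret of Reward-Biased Maximum Likelihood Estimation for Stochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2020) showed that reward-biased maximum likelihood estimation (RBMLE) has $O(\log T)$ regret when its bias is tuned to the minimum gap. We replace their bounds by sharp ones. Our main result concerns $N\ge3$ arms with $\sigma$-sub-Gaussian rewards and a known lower bound $\delta$ on the gap. The minimax regret over **all** policies is

$$\frac{(N-1)\sigma^2}{2\delta}\big(\log x-\log\log x+O(1)\big),\qquad x=\frac{T\delta^2}{(N-1)\sigma^2},$$

where the $O(1)$ term is bounded by a universal constant. Unmodified RBMLE attains the first term, which is a quarter of the Lai–Robbins value. RBMLE with a tapered bias and one restart attains both terms. For an unknown gap and horizon, we give a bias rule with $O(\sigma\sqrt{NT})$ regret whose coefficient of $\log T$ is the smallest that any consistent bias rule can achieve. For exponential families, we find the exact asymptotic regret and, under a side condition, the critical growth rate of the bias.

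## 1. Introduction

A controller that acts optimally for the maximum likelihood estimate may never collect the data that would correct that estimate. Kumar and Becker (1982) removed this defect by tilting the likelihood towards parameters with a large optimal reward. The size of the tilt at time $t$ is the *bias* $\alpha(t)$.

Liu, Hsieh, Hung, Bhattacharya and Kumar (2020) studied this method in stochastic bandits with $\alpha(t)=C_\alpha\log t$. For $\sigma$-sub-Gaussian rewards with minimum gap $\Delta$, they proved

$$\mathcal R(T)\le 2(N-1)C_\alpha\log T+O(1)\quad\text{if}\quad C_\alpha\ge 256\sigma^2/\Delta .$$

When $\Delta$ is estimated online, their coefficient of $\log T$ is $1024(N+2)\sigma^2\Delta^{-2}\sum_a\Delta_a$. These results leave three questions.

1. How slowly may the bias grow?
2. What can the best policy gain from a known lower bound on the gap, and does reward biasing realize that gain?
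3. What is the best bias rule when the gap is unknown?

Our contributions are as follows.

1. In a regular exponential family, let $\eta_1>\eta_2$ be the two largest canonical parameters. We compute the limit of $\mathcal R(T)/\log T$ for every $C_\alpha>1/(\eta_1-\eta_2)$. Below this value the regret is polynomial, under a condition that always holds for Gaussian and Exponential rewards (Proposition 1).
2. We determine the minimax regret with a known gap bound, up to a universal additive multiple of $N\sigma^2/\delta$, for every $N\ge3$ (Proposition 4, the main result). To our knowledge, finite-time bounds with the optimal leading constant had been published only for two arms, and the second-order term was unknown.
3. We give a bias rule that needs neither $\Delta$ nor $T$ and has coefficient $2(N-1)\sigma^2/\Delta$. No consistent bias rule does better (Propositions 5 and 6).

**Table 1.** Guarantees for Gaussian rewards. Our upper bounds also hold for sub-Gaussian rewards.

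| Quantity | Earlier work | This paper |
|---|---|---|
| Admissible $C_\alpha$ | $\ge256\sigma^2/\Delta$ (Liu et al., 2020); $>2\sigma^2/\Delta$ (Chen and Lu, 2023) | $>\sigma^2/\Delta$, sharp |
| Regret, gap bound $\delta$ known | $512(N-1)\frac{\sigma^2}{\delta}\log T$ (Liu et al., 2020); $\frac{\sigma^2}{2\delta}(\log T+O(\log^{7/8}T))$ if $N=2$ and $\Delta=\delta$ (Garivier et al., 2016) | $\frac{(N-1)\sigma^2}{2\delta}(\log x-\log\log x+O(1))$ for $N\ge3$, sharp over all policies |
| Coefficient of $\log T$ for RBMLE, gap unknown | $1024(N+2)\frac{\sigma^2}{\Delta^2}\sum_a\Delta_a$ (Liu et al., 2020) | $2(N-1)\sigma^2/\Delta$, sharp over consistent bias rules |

## 2. Problem Setup

There are $N\ge2$ arms, and $k:=N-1$. Successive pulls of arm $i$ return i.i.d. rewards with mean $\theta_i$, independently across arms. For the analysis only, we order the arms so that $\theta_1>\theta_2\ge\dots\ge\theta_N$. Put $\Delta_a=\theta_1-\theta_a$ and $\Delta=\Delta_2$. Sums over $a$ run over $2,\dots,N$.

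Let $p_{i,n}$ be the average of the first $n$ rewards of arm $i$. Let $N_i(t)$ be its number of pulls in the first $t$ rounds, and put $p_i(t)=p_{i,N_i(t)}$. A pull of arm $a$ *costs* $\Delta_a$, and the regret is $\mathcal R(T)=\sum_a\Delta_a\mathbb E N_a(T)$.

A reward $X$ is $\sigma$-sub-Gaussian if $\mathbb E e^{\zeta(X-\mathbb EX)}\le e^{\zeta^2\sigma^2/2}$ for all real $\zeta$. We write $\log_+y=\max(0,\log y)$. The letter $C$ without a subscript denotes a universal constant that may change from line to line.

## 3. The RBMLE Index and Its Properties

RBMLE first pulls each arm once. For $t\ge N$, it plays in round $t+1$ an arm with the largest index, computed from $p_i(t)$, $N_i(t)$ and $\alpha(t)$. Ties are broken arbitrarily. All proofs are in the appendices.

### 3.1 The Index for Exponential Families

Consider a nondegenerate family of densities $A(z)e^{\eta z-F(\eta)}$ whose natural parameter space is open. Its means form an open interval $\Theta$, on which we put $\eta(\theta)=\dot F^{-1}(\theta)$. Write $\eta_i=\eta(\theta_i)$ and

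$$D(\nu,\theta)=\sup_\eta\{\eta\nu-F(\eta)\}-\nu\,\eta(\theta)+F(\eta(\theta)).$$

For $\nu\in\Theta$ this is the Kullback–Leibler divergence. It is almost surely finite when $\nu$ is an empirical mean. Maximizing the biased likelihood gives the index

$$I(\nu,n,\alpha)=\sup_{\theta\in\Theta}\{\alpha\,\eta(\theta)-nD(\nu,\theta)\},\tag{1}$$

which may equal $+\infty$. It agrees with the closed form of Liu et al. wherever that form needs no clipping. For $\nu<u$ in $\Theta$, define

$$K^*(u,\nu)=\sup_{\theta>u}\frac{\eta(\theta)-\eta(u)}{D(\nu,\theta)}.$$

**Lemma 1.** *Let $\alpha>0$.*

*(i) $I$ is nondecreasing in $\nu$. For $\nu<u$ in $\Theta$, we have $I(\nu,n,\alpha)>\alpha\eta(u)$ if and only if $n<\alpha K^*(u,\nu)$.*

*(ii) $K^*$ is continuous, and $K^*(u,\nu)\le1/(u-\nu)$.*

*(iii) For each $v<\theta_i$ in $\Theta$ there is a variable $G_i(v)\ge0$, determined by the rewards of arm $i$, such that for all $n$, $\alpha$ and $y>0$,*

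$$I(p_{i,n},n,\alpha)\ge\alpha\eta(v)-G_i(v),\qquad \mathbb P(G_i(v)\ge y)\le e^{-y}/D(v,\theta_i).$$

### 3.2 The Index for Sub-Gaussian Rewards

For Gaussian rewards, (1) is a positive multiple of

$$p_i(t)+\frac{\alpha(t)}{2N_i(t)}.\tag{2}$$

Following Liu et al., we use (2) for all $\sigma$-sub-Gaussian rewards. For $\epsilon>0$, put

$$\Gamma_i^\pm(\epsilon)=\sup_{n\ge1}\,n\big(\pm(p_{i,n}-\theta_i)-\epsilon\big)_+ .$$

**Lemma 2.** *(i) For $y\ge0$, $\mathbb P(\Gamma_i^\pm(\epsilon)>y)\le e^{-2\epsilon y/\sigma^2}$. Hence $\mathbb E\Gamma_i^\pm(\epsilon)\le\sigma^2/(2\epsilon)$.*

*(ii) For $c,m>0$, the time $\tau=\min\{n\ge1:p_{i,n}+c/n<\theta_i+m\}$ satisfies $\mathbb E\tau\le1+c/m+\sigma^2/m^2$.*

Suppose arm $a$ is chosen in round $t+1$ with $n=N_a(t)\ge1$, and its index (2) is at least $\theta_1-z$. Then

$$n(\Delta_a-z-\epsilon)\le\alpha(t)/2+\Gamma_a^+(\epsilon).\tag{3}$$

Distinct pulls of arm $a$ have distinct values of $n$. Therefore *the pulls of arm $a$ with $n\ge1$ and $n\Delta_a\le B$ cost at most $B$ in total*.

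The next lemma treats bonuses that do not depend on time.

**Lemma 3.** *Let $0<\delta\le\Delta$ and $L\ge1$, and put $\rho=\sigma^2/(2\delta)$ and $c=L\rho$. Suppose the policy maximizes $p_i(t)+b(N_i(t))$ for a fixed function $b$ with $0\le b(n)\le c/n$. Put*

$$Z=\sup_n(\theta_1-p_{1,n}-b(n))_+,\qquad w=LZ/\delta .$$

*Call a suboptimal arm* exposed *if $\Delta_a<Z+\delta/L$.*

*(i) Exposed arms exist only if $w>L-1$, and their gaps are below $\delta(1+w)/L$.*

*(ii) Arm $a$ is pulled at most $\tau_a=\min\{n:p_{a,n}+b(n)<\theta_1-Z\}$ times. When it is not exposed,*

$$\Delta_a\,\mathbb E[\tau_a-1\mid Z]\le\rho\,\big(L+(1+w)(2+3w)\big).$$

## 4. Regret Analysis of the RBMLE Algorithm

### 4.1 The Bias When the Gap Is Known

#### 4.1.1 Exponential Families

**Proposition 1.** *Run RBMLE with index (1) and $\alpha(t)=C_\alpha\log t$, where $C_\alpha>0$.*

*(i) If $C_\alpha(\eta_1-\eta_2)>1$, then*

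$$\lim_{T\to\infty}\frac{\mathcal R(T)}{\log T}=C_\alpha\sum_a\Delta_aK^*(\theta_1,\theta_a)\le(N-1)C_\alpha .$$

*(ii) If $C_\alpha(\eta_1-\eta_2)<1$ and $\eta_1-\eta_2<\sup_{\nu\in\Theta,\,\nu<\theta_1}D(\nu,\theta_1)/(\theta_1-\nu)$, then*

$$\mathcal R(T)\ge T^{1-C_\alpha(\eta_1-\eta_2)-o(1)}.$$

**Remark 1.** Unlike Proposition 2 of Liu et al., this needs no lower bound on the means. The supremum in (ii) is infinite for Gaussian and Exponential rewards, and at least $1$ for Bernoulli and Poisson rewards. For Gaussian rewards the critical value of $C_\alpha$ is $\sigma^2/\Delta$, and the limit in (i) is $(N-1)C_\alpha/2$.

#### 4.1.2 Sub-Gaussian Distributions

For sub-Gaussian rewards, the upper bound has a finite-time form.

**Proposition 2.** *Let $0<\gamma\le1/4$ and $C_\alpha\ge(1+2\gamma)\sigma^2/\Delta$. RBMLE with index (2) and $\alpha(t)=C_\alpha\log t$ satisfies, for all $T$,*

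$$\mathcal R(T)\le\frac{kC_\alpha}{2(1-\gamma)}\log T+\frac{5k\sigma^2}{\gamma^2\Delta}+\frac{5\Delta}{\gamma}+\sum_a\Delta_a .$$

When the horizon is known, a constant bias removes the slack $\gamma$. For a known $\delta\in(0,\Delta]$, put

$$x=\frac{T\delta^2}{k\sigma^2}.$$

**Proposition 3.** *RBMLE with index (2) and $\alpha(t)\equiv(\sigma^2/\delta)\,(1+\log(1+4x))$ satisfies*

$$\mathcal R(T)\le\frac{k\sigma^2}{2\delta}\big(\log(1+4x)+15\big)+\sum_a\Delta_a .$$

#### 4.1.3 The Minimax Regret over All Policies

Let $\mathcal R^*(T)$ be the minimax regret over all $\sigma$-sub-Gaussian instances with a unique best arm and all other gaps in $[\delta,2\sigma]$. The policy may be randomized and may know $N,T,\sigma,\delta$. The upper limit on the gaps serves only to bound the cost of the initial pulls.

> **Algorithm 1: RBMLE with a tapered bias and one restart**
>
> 1. Put $L=\log x-\log\log x+10$, $\alpha=L\sigma^2/\delta$ and $H=3k\alpha/(4\delta)$. Pull each arm once.
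> 2. While $t-\max_iN_i(t)<H$, play in round $t+1$ an arm maximizing
> $$p_i(t)+\frac{\min\{\alpha,\ \tfrac89\alpha+\tfrac14\delta N_i(t)\}}{2N_i(t)}.$$
> 3. As soon as the condition in Step 2 fails, discard all data. Run the policy of Proposition 3, with the same $x$, for the remaining rounds.

**Proposition 4 (main result).** *Let $N\ge3$, $\delta\le\sigma$ and $x\ge e$. On every $\sigma$-sub-Gaussian instance with $\Delta\ge\delta$, Algorithm 1 satisfies*

$$\mathcal R(T)\le\frac{k\sigma^2}{2\delta}\big(\log x-\log\log x+C\big)+2\sum_a\Delta_a .$$

*Moreover,*

$$-\log4\ \le\ \frac{2\delta}{k\sigma^2}\,\mathcal R^*(T)-\big(\log x-\log\log x\big)\ \le\ C ,$$

*and the lower bound already holds for Gaussian instances.*

**Remark 2.** With the smaller bias of Algorithm 1, the best arm may be abandoned with probability of order $(\log x)/x$. There are two reasons why this is affordable. If most gaps are close to $\delta$, the remaining arms are nearly tied, so the error shows up in the pull counts and triggers the restart. Otherwise many gaps are well above $\delta$, and the taper saves enough on those arms to pay for the error. The first mechanism needs two suboptimal arms.

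### 4.2 RBMLE with an Adaptive Bias

We now assume that only $N$ and $\sigma$ are known. Instead of estimating $\Delta$, we use the least bias that lifts the largest RBMLE index to the largest upper confidence bound. Put

$$\ell(y)=\log_+y+4\log(1+\log_+y),\qquad\psi_t(n)=\sigma\sqrt{2n\,\ell\big(t/(Nn)\big)} .$$

> **Algorithm 2: RBMLE with the least optimistic bias**
>
> Pull each arm once. Then, for $t=N,N+1,\dots$:
> 1. Compute $U(t)=\max_i\{p_i(t)+\psi_t(N_i(t))/N_i(t)\}$.
> 2. Set $\alpha(t)=2\min_iN_i(t)\,(U(t)-p_i(t))$.
> 3. Play an arm maximizing (2).

**Proposition 5.** *Let $\lambda=\log_+\!\big(T\Delta^2/(N\sigma^2)\big)$. For $\sigma$-sub-Gaussian rewards and all $T$, Algorithm 2 satisfies*

$$\mathcal R(T)\le\min\Big\{C\sigma\sqrt{NT},\ \ \frac{2k\sigma^2}{\Delta}\Big(\lambda+C\sqrt{(\lambda+\log N)\log N}\Big)\Big\}+C\sum_a\Delta_a .$$

A *bias rule* chooses $\alpha(t)\in[0,\infty)$ from the history, possibly at random, without knowing $T$. Call it *consistent* if RBMLE with index (2) then has regret $o(T^\beta)$, for every $\beta>0$, on every Gaussian instance of variance $\sigma^2$ with a unique best arm.

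**Proposition 6.** *On every such instance, every consistent bias rule satisfies*

$$\liminf_{T\to\infty}\frac{\mathcal R(T)}{\log T}\ge\frac{2k\sigma^2}{\Delta}.$$

**Remark 3.** Not knowing the gap therefore costs RBMLE exactly a factor of four. Proposition 6 also shows a limit of the index (2). A consistent bias rule can reach the Lai–Robbins constant $\sum_a2\sigma^2/\Delta_a$ only on instances whose suboptimal arms have equal means.

## 5. Related Work

RBMLE is due to Kumar and Becker (1982). The index (1) and the function $K^*$ come from Liu et al. (2020), and Hung et al. (2021) extended the method to linear bandits.

Bonuses of order $1/n$ have also been studied under other names. The analysis of Chen and Lu (2023), specialized to (2), gives logarithmic regret for $C_\alpha>2\sigma^2/\Delta$. Simchi-Levi et al. (2022) use such bonuses to lighten the tail of the regret. Zhou et al. (2026) analyze regularized greedy policies through score minima and boundary crossings, and Lemma 3 takes a similar view. Baudry et al. (2025) find a gap-dependent threshold, akin to Proposition 1, for stochastic gradient bandits.

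Bubeck et al. (2013) showed that knowing the gap does not permit bounded regret. The closest work to Proposition 4 is that of Garivier et al. (2016), who obtained the constant $\sigma^2/(2\Delta)$ for two Gaussian arms with an exactly known gap. For more arms, the leading constant can be anticipated from the theory of structured bandits (Graves and Lai, 1997; Combes et al., 2017). That theory gives first-order limits on a fixed instance, whereas Proposition 4 is uniform in the instance and in $N$, and identifies the second term. Our lower bound uses the standard two-instance argument; the new part is a policy that meets it. Negative $\log\log T$ terms occur in other bandit bounds (Honda and Takemura, 2015; Garivier et al., 2019).

Without knowledge of the gap, policies that are both asymptotically and minimax optimal are known (Ménard and Garivier, 2017; Lattimore, 2018). Proposition 5 is optimal for RBMLE and does not improve on those policies. Its confidence bound is an anytime MOSS bound (Audibert and Bubeck, 2009; Degenne and Perchet, 2016), with an iterated logarithm added as in Ménard and Garivier (2017). Its proof uses the method of mixtures (Robbins, 1970) and the last time at which the best arm is underestimated, as in Lattimore (2016).

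## 6. Concluding Remarks

Tuning the bias to the gap lets RBMLE reach the minimax constant of the known-gap problem, and a small modification reaches the second term as well. The universal constants in Propositions 4 and 5 have not been optimized, and we report no experiments. We have not extended these two propositions to general exponential families.

# Appendix

## A. Proof of Lemma 1

Expanding the definition of $D$ gives, for $u,\theta\in\Theta$,

$$D(\nu,\theta)=D(\nu,u)+D(u,\theta)+(u-\nu)\big(\eta(\theta)-\eta(u)\big).\tag{4}$$

(i) Since $\eta(\cdot)$ is increasing, the supremum in (1) is unchanged when $D$ is replaced by $D^+(\nu,\theta)=D(\nu,\theta)\mathbf 1\{\nu<\theta\}$. The function $D^+$ is nonincreasing in $\nu$, which gives the monotonicity. Next, $I>\alpha\eta(u)$ holds exactly when some $\theta>u$ has $\alpha(\eta(\theta)-\eta(u))>nD(\nu,\theta)$. This is the condition $n<\alpha K^*(u,\nu)$.

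(ii) The upper bound follows from (4). For continuity at $(u_0,\nu_0)$, fix $r\in(\nu_0,u_0)$. Near that point,

$$K^*(u,\nu)=\sup_{\theta\ge r}\frac{(\eta(\theta)-\eta(u))_+}{D(\nu,\theta)}.$$

Apply (4) with middle point $r$. It shows that the denominators stay bounded away from zero, and that $D(\nu,\theta)/D(\nu_0,\theta)\to1$ uniformly in $\theta\ge r$ as $\nu\to\nu_0$. The numerators change by at most $|\eta(u)-\eta(u_0)|$. Continuity follows.

(iii) Put $G_i(v)=\sup_nnD^+(p_{i,n},v)$. Taking $\theta=v$ in the $D^+$ form of (1) gives the bound on the index. If $p_{i,n}<v$, then (4) gives $D(p_{i,n},\theta_i)\ge D(p_{i,n},v)+D(v,\theta_i)$. Chernoff's bound states that $\mathbb P(nD^+(p_{i,n},\theta_i)>y)\le e^{-y}$. Hence

$$\mathbb P(G_i(v)>y)\le\sum_{n\ge1}e^{-y-nD(v,\theta_i)}\le e^{-y}/D(v,\theta_i).$$

The right side is continuous in $y$, so it also bounds $\mathbb P(G_i(v)\ge y)$ for $y>0$. ∎

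## B. Proof of Lemma 2

(i) Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches level $B$ with probability at most $1/B$. Apply it to

$$\exp\big(\pm\zeta n(p_{i,n}-\theta_i)-n\zeta^2\sigma^2/2\big)=\exp\big(\zeta n(\pm(p_{i,n}-\theta_i)-\epsilon)\big),\qquad\zeta=2\epsilon/\sigma^2 .$$

(ii) The time $\tau$ is the first passage above $c$ of a random walk $S_n$ with i.i.d. increments $Y=\theta_i+m-X$, where $X$ is a reward of arm $i$. These satisfy $\mathbb EY=m$ and $\mathbb EY^2\le m^2+\sigma^2$. For such a walk, Lorden (1970, Theorem 1) proves $\mathbb E[S_\tau-c]\le\mathbb E[Y_+^2]/m$. Wald's identity $\mathbb ES_\tau=m\,\mathbb E\tau$ completes the proof. ∎

## C. Proof of Lemma 3

Part (i) follows from $Z+\delta/L=\delta(1+w)/L$ and $\Delta_a\ge\delta$.

For (ii), the index of arm 1 is never below $\theta_1-Z$. So arm $a$ is not chosen again once it has $\tau_a$ samples.

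Suppose $a$ is not exposed, and put $z=Z/\delta$ and $d=(\Delta_a-Z)/\delta$. Then $d\ge1/L$ and $d\ge1-w/L$. Using the first bound when $L\le1+w$ and the second otherwise, we get $d\ge1/(1+w)$. We also have $z/d\le w$.

The variable $Z$ is independent of the rewards of arm $a$, and $b(n)\le c/n$. Lemma 2(ii) with $m=\delta d$ therefore gives

$$\frac{\Delta_a\mathbb E[\tau_a-1\mid Z]}{\rho}\le\frac{L(d+z)}{d}+\frac{2(d+z)}{d^2}=L+\frac wd+\frac2d\Big(1+\frac zd\Big).$$

The right side is at most $L+w(1+w)+2(1+w)^2=L+(1+w)(2+3w)$. ∎

## D. Proof of Proposition 1

**Upper bound in (i).** Choose $\theta_2<u_0<u<v<\theta_1$ with $C_\alpha(\eta(v)-\eta(u_0))>1$, and choose $\nu\in(\theta_a,u_0)$. Write $G=G_1(v)$. Consider the pulls of arm $a$ in rounds $t+1>N$, with $n=N_a(t)$.

By Chernoff's bound, the expected number of pulls with $p_{a,n}>\nu$ is finite. By Lemma 1(iii), so is the expected number of rounds with $G\ge\alpha(t)(\eta(v)-\eta(u_0))$.

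At every other pull, the index of arm 1 exceeds $\alpha(t)\eta(u_0)$. Lemma 1(i) then gives $n<\alpha(t)K^*(u_0,\nu)$. There are two cases.

- If $\alpha(t)\le G/(\eta(v)-\eta(u))$, then $n$ is at most a fixed multiple of the integrable variable $G$.
- Otherwise the index of arm 1 exceeds $\alpha(t)\eta(u)$, so $n<\alpha(T)K^*(u,\nu)$.

Thus $\mathbb EN_a(T)\le\alpha(T)K^*(u,\nu)+O(1)$. Divide by $\log T$ and let $T\to\infty$. Then let $u,v\uparrow\theta_1$ and $\nu\downarrow\theta_a$, using Lemma 1(ii).

**Lower bound in (i).** Fix a small $\epsilon>0$. The following statements hold with probability tending to one.

By the upper bound, arm 1 is chosen in some round $t+1\le T$ with $N_1(t)=\lceil T/2\rceil$ and $p_1(t)\le\theta_1+\epsilon/2$. By Lemma 1(i), its index is then at most $\alpha(t)\eta(\theta_1+\epsilon)$, and hence so is the index of arm $a$.

For each fixed $n$, the ratio $I(p_{a,n},n,\alpha)/\alpha$ tends to $\sup_\theta\eta(\theta)>\eta(\theta_1+\epsilon)$ as $\alpha\to\infty$. So $N_a(t)\to\infty$ in probability, and the strong law gives $p_a(t)\ge\theta_a-\epsilon$. Lemma 1(i) now yields

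$$N_a(T)\ge C_\alpha\log(T/2)\,K^*(\theta_1+\epsilon,\theta_a-\epsilon).$$

Letting $\epsilon\downarrow0$ proves the limit. Finally, $\Delta_aK^*(\theta_1,\theta_a)\le1$ by Lemma 1(ii).

**Part (ii).** The function $h(\nu)=D(\nu,\theta_1)/(\theta_1-\nu)$ is continuous and tends to $0$ as $\nu\uparrow\theta_1$. So for every small $\epsilon>0$, some $\nu<\theta_1$ in $\Theta$ has $h(\nu)=\eta_1-\eta_2+\epsilon$. By (4) with middle point $\theta_1$,

$$\eta(\theta)-\frac{D(\nu,\theta)}{\theta_1-\nu}\le\eta_1-h(\nu)=\eta_2-\epsilon\qquad\text{for all }\theta\in\Theta .$$

Put $n=\lceil\alpha(T)/(\theta_1-\nu)\rceil$. On the event $\{p_{1,n}\le\nu\}$, we get $I(p_{1,n},n,\alpha(t))\le\alpha(t)(\eta_2-\epsilon)$ for all $N\le t\le T$. By Cramér's theorem, this event has probability

$$e^{-(1+o(1))nD(\nu,\theta_1)}=T^{-C_\alpha h(\nu)-o(1)}.$$

Choose $v<\theta_2$ with $\eta(v)>\eta_2-\epsilon/2$. The event $\{G_2(v)<\epsilon\alpha(n)/2\}$ is independent of the first event, and its probability tends to one. On it, the index of arm 2 exceeds $\alpha(t)(\eta_2-\epsilon)$ for all $t\ge n$.

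When both events occur, $N_1(T)\le n$, so the pulls cost at least $\Delta(T-n)$. Since $\epsilon$ is arbitrary, (ii) follows. ∎

## E. Proof of Proposition 2

Put $\epsilon=\gamma\Delta/2$ and $Z_t=\sup_n(\theta_1-p_{1,n}-\alpha(t)/(2n))_+$. For $z>0$, we have $Z_t>z$ if and only if $\Gamma_1^-(z)>\alpha(t)/2$. Hence $\mathbb P(Z_t>z)\le e^{-z\alpha(t)/\sigma^2}$.

The initial pulls cost $\sum_a\Delta_a$. Each later pull of arm $a$ satisfies (3) with $z=Z_t$, and falls into one of three cases.

- **Case 1: $Z_t\le\epsilon$.** Then $(1-\gamma)n\Delta_a\le\alpha(T)/2+\Gamma_a^+(\epsilon)$. The expected cost per arm is at most $\alpha(T)/(2(1-\gamma))+\sigma^2/(\gamma^2\Delta)$.

- **Case 2: $\epsilon<Z_t\le(1-\gamma)\Delta_a$.** Then $\alpha(t)/2<\Gamma_1^-(\epsilon)$, so $\gamma n\Delta_a/2\le\Gamma_1^-(\epsilon)+\Gamma_a^+(\epsilon)$. The expected cost per arm is at most $4\sigma^2/(\gamma^2\Delta)$.

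- **Case 3: $Z_t>(1-\gamma)\Delta_a$.** Whichever arm is pulled, the round costs at most $Z_t\mathbf 1\{Z_t>(1-\gamma)\Delta\}/(1-\gamma)$. Since $(1-\gamma)(1+2\gamma)\ge1+\gamma/2$, the expectation of this is at most
$$\Big(\Delta+\frac{\sigma^2}{(1-\gamma)\alpha(t)}\Big)t^{-1-\gamma/2}\le\Delta\Big(1+\frac1{\log2}\Big)t^{-1-\gamma/2}.$$
The sum over $t\ge2$ is at most $5\Delta/\gamma$.

Adding these costs proves the claim. ∎

## F. Proof of Proposition 3

Apply Lemma 3 with $L=1+\log(1+4x)$ and $b(n)=c/n$. For $s>0$, Lemma 2(i) gives

$$\mathbb P(w>s)=\mathbb P\big(\Gamma_1^-(s\delta/L)>c\big)\le e^{-s}.$$

Consequently,

$$\mathbb E[(1+w)(2+3w)]\le13,\qquad\mathbb E[(1+w)\mathbf 1\{w>L-1\}]\le(L+1)e^{1-L}.$$

The arms that are not exposed cost at most $\sum_a\Delta_a+k\rho(L+13)$ in expectation. The exposed arms receive at most $T$ pulls in total. Since $T\delta=2k\rho x$, their expected cost is at most

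$$\frac{T\delta}{L}(L+1)e^{1-L}\le4k\rho xe^{1-L}\le k\rho .$$

The total is $\sum_a\Delta_a+k\rho(L+14)$, as claimed. ∎

## G. Proof of Proposition 4

**Proof Sketch.** We apply Lemma 3 to the rounds before the restart. The restart has probability $O(1/L)$, so it adds only $O(k\rho)$ to the regret. The exposed arms are then handled in the two cases of Remark 2.

**Step 1: the first phase.** Put $\rho=\sigma^2/(2\delta)$ and $c=L\rho=\alpha/2$. The *first phase* consists of the rounds before any restart. During it, Lemma 3 applies with

$$b(n)=\min\Big\{\frac cn,\ \frac\delta8+\frac{8c}{9n}\Big\}\ge\frac{8c}{9n}.$$

We have $H=3kc/(2\delta)$ and $T\delta=2k\rho x$. From $x\ge e$, $\delta\le\sigma$ and $\log\log x\le(\log x)/e$, we obtain

$$L\ge11,\qquad c/\delta\ge5,\qquad xe^{-L}=e^{-10}\log x\le\frac{L}{13000},\qquad L^2\le Cx .\tag{5}$$

The event $\{w>s\}$ requires $\Gamma_1^-(s\delta/L)>c$ or $\Gamma_1^-(s\delta/L+\delta/8)>8c/9$. By Lemma 2(i),

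$$\mathbb P(w>s)\le e^{-s}+e^{-(8s+L)/9}\le2e^{-8s/9}.\tag{6}$$

So the expected first-phase cost of the arms that are not exposed is at most

$$\sum_a\Delta_a+k\rho\,\mathbb E\big[L+(1+w)(2+3w)\big]\le\sum_a\Delta_a+k\rho(L+C).\tag{7}$$

Integrating the first bound in (6) gives

$$\mathbb E[(1+w)\mathbf 1\{w>L-1\}]\le\Big(L(e+e^{8/9})+e+\tfrac98e^{8/9}\Big)e^{-L}\le6Le^{-L}.$$

Let $M\le T$ be the number of suboptimal pulls in the first phase. Suppose $\mathbb E[M\mid Z]\le qT$ for a deterministic $q$. By Lemma 3(i) and (5), the expected first-phase cost of the exposed arms is then at most

$$6qT\delta e^{-L}=12qk\rho xe^{-L}\le q\,\frac{k\rho L}{1000}.\tag{8}$$

**Step 2: the restart.** Put $\epsilon=\delta/108$ and $\Gamma_a^\pm=\Gamma_a^\pm(\epsilon)$, and define

$$\mathcal G=\Big\{\sum_a(\Gamma_a^++\Gamma_a^-)\le\frac{kc}{36}\Big\}.$$

This event depends only on the suboptimal arms, so it is independent of $Z$. Markov's inequality and Lemma 2(i) give $\mathbb P(\mathcal G^c)\le C/L$.

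On $\mathcal G\cap\{Z\le2\epsilon\}$, every first-phase pull of arm $a$ with $n\ge1$ earlier samples satisfies $n(\delta-3\epsilon)\le c+\Gamma_a^+$. Hence, throughout the first phase,

$$t-\max_iN_i(t)\le\sum_aN_a(t)\le k+\frac{37kc}{35\delta}<H,$$

where the last step uses $c/\delta\ge5$. By (6), $\mathbb P(Z>2\epsilon)\le C/L$. So the restart has probability at most $C/L$.

The restart occurs at a stopping time, and only fresh rewards are used after it. Also $\log(1+4x)+15\le CL$. By Proposition 3, the expected cost after the restart is therefore at most $Ck\rho+\sum_a\Delta_a$.

**Step 3: two cases.** It remains to bound the expected cost of the first phase by $\sum_a\Delta_a+k\rho(L+C)$. Call a suboptimal arm *close* if $\Delta_a\le5\delta/4$.

- **Case 1: more than $k/4$ suboptimal arms are not close.**

  Let $a$ be such an arm, and suppose $Z\le\delta/200$. Then $a$ is not exposed, and
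  $$m:=\Delta_a-Z-\delta/8\ge0.896\,\Delta_a .$$
  Since $b(n)\le\delta/8+8c/(9n)$, Lemma 2(ii) gives
  $$\Delta_a\mathbb E[\tau_a-1\mid Z]\le\frac{8c\Delta_a}{9m}+\frac{\sigma^2\Delta_a}{m^2}\le\rho\Big(\frac{125}{126}L+2\Big).$$
  This improves the bound of Lemma 3(ii) by at least $\rho L/126$. By (6), $\mathbb P(Z>\delta/200)\le C/L$. So (7) improves to
  $$\sum_a\Delta_a+k\rho(L+C)-\frac{k\rho L}{504}.$$
  The subtracted term exceeds the bound (8) with $q=1$, which settles this case.

- **Case 2: at least $3k/4$ arms are close.**

  Work on $\mathcal G$. Suppose that a suboptimal arm $j$ is chosen in round $t+1$ of the first phase with $N_j(t)\ge kc/\epsilon$. Since $k\ge2$, we have $c+\Gamma_j^+\le kc$. The index of $j$ is therefore at most $\theta_1-\delta+2\epsilon$.

  The index of a close arm $a\ne j$ is at least
  $$\theta_1-\frac{5\delta}4-\epsilon+\frac{8c/9-\Gamma_a^-}{N_a(t)}.$$
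  Comparing the two indices, and using $\delta/4+3\epsilon=10\delta/36$, gives
  $$\frac{10\delta}{36}N_a(t)\ge\frac{8c}9-\Gamma_a^- .$$
  There are at least $\lceil3k/4\rceil-1\ge k/2$ such arms, again because $k\ge2$. Summing over them,
  $$t-N_j(t)\ge\frac{36}{10\delta}\Big(\frac{4kc}9-\frac{kc}{36}\Big)=H .$$
  Also $N_j(t)\ge H$. Whichever arm has been pulled most, it follows that $t-\max_iN_i(t)\ge H$. The first phase has then already ended, a contradiction.

  So on $\mathcal G$, each suboptimal arm has at most $kc/\epsilon+1$ first-phase pulls. By the restart rule, the arms other than a most pulled one have at most $H+1$ first-phase pulls together. Thus $M\le Ckc/\delta$ on $\mathcal G$.

  By (5), $kc/\delta=TL/(2x)\le CT/L$. Since $\mathcal G$ is independent of $Z$,
  $$\mathbb E[M\mid Z]\le Ckc/\delta+T\,\mathbb P(\mathcal G^c)\le CT/L .$$
  Now (8) with $q=C/L$ is at most $Ck\rho$. Together with (7), this settles the second case.

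This proves the regret bound for Algorithm 1. If all gaps are at most $2\sigma$, then $\sum_a\Delta_a\le4k\rho$, and the upper bound on $\mathcal R^*(T)$ follows.

**Step 4: the lower bound.** Suppose a policy has regret at most $k\rho r$ on every Gaussian instance of variance $\sigma^2$ in the class. Let $\mathbb P$ be the law of the history under the means $(0,-\delta,\dots,-\delta)$. Some arm $a\ge2$ has $\mathbb EN_a(T)\le\rho r/\delta$.

Let $\mathbb P'$ be the law when the mean of that arm is raised to $\delta$. The new gaps are $\delta$ and $2\delta$, so this instance is also in the class. We use the divergence decomposition and the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Lemma 15.1 and Theorem 14.2):

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=\frac{2\delta^2}{\sigma^2}\mathbb EN_a(T)\le r,\qquad\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')} .$$

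Take $E=\{N_1(T)\le T/2\}$. The pulls cost at least $T\delta/2$ on $E$ in the first instance, and on $E^c$ in the second. Hence $2k\rho r\ge T\delta e^{-r}/4$, that is, $re^r\ge x/4$.

Either $r\ge\log x$, or $e^r\ge x/(4\log x)$. In both cases $r\ge\log x-\log\log x-\log4$. ∎

## H. Proof of Proposition 5

**Proof Sketch.** The chosen arm always has index $U(t)$, which is rarely far below $\theta_1$. The bias is always $O(\sigma\sqrt{t/N})$. After an initial period, it is positive only when a suboptimal arm attains $U(t)$, and this bounds it in terms of $\Delta$.

The function $\ell$ is nondecreasing and satisfies

$$\ell(y)\le5\log_+y\le2y,\qquad\ell(yy')\le\ell(y)+\ell(y').\tag{9}$$

Put $Z_t=\sup_n(\theta_1-p_{1,n}-\psi_t(n)/n)_+$, which is nonincreasing in $t$. Let $T_\epsilon=\#\{t\ge1:Z_t>\epsilon\}$.

**Lemma 4.** *For all $\epsilon>0$, $\ \mathbb ET_\epsilon\le CN\sigma^2/\epsilon^2$ and $\mathbb E\sum_tZ_t\mathbf 1\{Z_t>\epsilon\}\le CN\sigma^2/\epsilon$.*

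**Proof of Lemma 4.** By scaling, take $\sigma=1$. With $Y_n=n(\theta_1-p_{1,n})$, the process

$$M_n=\int_\epsilon^\infty e^{\zeta Y_n-n\zeta^2/2}\,\frac{2\epsilon^2}{\zeta^3}\,d\zeta$$

is a nonnegative supermartingale with $M_0=1$.

Fix $t$ and put $r=t\epsilon^2/N$. Suppose $Z_t>\epsilon$. Then there is an $n$ such that $q=n\epsilon^2$ and $v=Y_n/\sqrt n$ satisfy $v>\sqrt q+\sqrt{2\ell(r/q)}$. In particular,

$$v^2/2\ge h:=q/2+\ell(r/q).$$

Restrict the integral to $\zeta\sqrt n\in[v,v+1]$. Since $e^h/(2+h)^2$ is increasing for $h\ge0$,

$$M_n\ge\frac{qe^{v^2/2}}{(v+1)^3}\ge\frac{qe^{v^2/2}}{C(2+v^2/2)^2}\ge\frac{qe^h}{C(2+h)^2}.$$

With $s=\log_+(r/q)$, we have $qe^h\ge r(1+s)^4e^{q/2}$ and $2+h\le5(1+s)(1+q)$. We also have $e^{q/2}\ge(1+q)^4/C$ and $(1+s)(1+q)\ge1+\log_+r$. Therefore $M_n\ge r(1+\log_+r)^2/C$, and Ville's inequality gives

$$\mathbb P(Z_t>\epsilon)\le\min\Big\{1,\ \frac{C}{r(1+\log_+r)^2}\Big\}.$$

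The right side is nonincreasing and integrable in $r\in(0,\infty)$. Summing over $t$ proves the first claim. The second follows from

$$\sum_tZ_t\mathbf 1\{Z_t>\epsilon\}=\epsilon T_\epsilon+\int_\epsilon^\infty T_y\,dy .\qquad∎$$

By the choice of $\alpha(t)$, the largest index (2) equals $U(t)$, and $U(t)\ge\theta_1-Z_t$. So (3) holds with $z=Z_t$. If arm $j$ attains $U(t)$ in Step 1 of Algorithm 2, then Step 2 and (9) give

$$\alpha(t)/2\le\psi_t(N_j(t))\le2\sigma\sqrt{t/N}.\tag{10}$$

**The gap-free bound.** Take $\epsilon=\sigma\sqrt{N/T}$. The initial pulls cost $\sum_a\Delta_a$, and the arms with $\Delta_a\le4\epsilon$ cost at most $4\epsilon T$.

Consider the other arms. Their pulls with $Z_t>\Delta_a/2$ cost at most $2\sum_tZ_t\mathbf 1\{Z_t>\epsilon\}$ in total. By (3) and (10), their remaining pulls satisfy $n\Delta_a/4\le2\sigma\sqrt{T/N}+\Gamma_a^+(\epsilon)$. Lemmas 2 and 4 now give $\mathcal R(T)\le C\sigma\sqrt{NT}+\sum_a\Delta_a$.

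**The gap-dependent bound.** Let $0<\gamma\le1/4$, and put

$$\epsilon=\gamma\Delta,\qquad\Delta'=(1-2\gamma)\Delta,\qquad y=\frac{T\Delta^2}{N\sigma^2},\qquad\Gamma_a=\Gamma_a^+(\epsilon),\qquad\Gamma=\max_{a\ge2}\Gamma_a .$$

A union bound gives $\mathbb E\Gamma\le(1+\log k)\sigma^2/(2\epsilon)$. Define

$$t_0=4\Big(k+T_\epsilon+\frac{16N\sigma^2}{\Delta^2}+\frac2\Delta\sum_a\Gamma_a\Big),$$

so that $\mathbb Et_0\le CN(1+\sigma^2/\epsilon^2)$.

Among the first $t$ rounds, set aside the initial pulls and the at most $T_\epsilon$ rounds $s+1$ with $Z_s>\epsilon$. Every other pull of arm $a$ satisfies $n\Delta/2\le2\sigma\sqrt{t/N}+\Gamma_a$. Hence

$$t-N_1(t)\le k+T_\epsilon+\frac{4\sigma\sqrt{Nt}}{\Delta}+\frac2\Delta\sum_a\Gamma_a\le\frac{t+t_0}4 .$$

So for $t>t_0$ we have $Z_t\le\epsilon$ and $N_1(t)\ge t/2\ge t/N$. In particular, $\psi_t(N_1(t))=0$.

We next bound the bias for $t_0<t\le T$. Let $j$ be as in (10). If $j=1$, then $\alpha(t)=0$. Otherwise put $n=N_j(t)$ and $\psi=\psi_t(n)$. From $U(t)\ge\theta_1-\epsilon$ we get $n\Delta'\le\psi+\Gamma$. By (9),

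$$\psi^2\le2\sigma^2n\Big(\ell(y)+\ell\Big(\frac{\sigma^2}{n\Delta^2}\Big)\Big)\le2\sigma^2n\,\ell(y)+\frac{4\sigma^4}{\Delta^2}.$$

The inequality of arithmetic and geometric means then gives $\psi\le n\Delta'/2+\sigma^2\ell(y)/\Delta'+2\sigma^2/\Delta$. Substituting $n\Delta'\le\psi+\Gamma$ and using (10), we find in both cases that

$$\alpha(t)/2\le\bar c:=\Gamma+\frac{2\sigma^2\ell(y)}{\Delta'}+\frac{4\sigma^2}{\Delta}.$$

Now split the suboptimal pulls after initialization into three cases.

- **Case 1: $Z_t>\Delta_a/2$.** By Lemma 4, the total expected cost is at most $CN\sigma^2/\Delta$.
- **Case 2: $Z_t\le\Delta_a/2$ and $t\le t_0$.** By (3) and (10), the cost per arm is at most $8\sigma\sqrt{t_0/N}+4\Gamma_a$. By Jensen's inequality, its expectation is at most $C(\sigma+\sigma^2/\epsilon)\le C(\Delta+\sigma^2/\epsilon)$.
- **Case 3: $t>t_0$.** By (3), the cost per arm is at most $(\bar c+\Gamma_a)/(1-2\gamma)$.

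Altogether,

$$\mathcal R(T)\le\frac{k\sigma^2}{\Delta}\Big(\frac{2\ell(y)}{(1-2\gamma)^2}+\frac{C\log N}{\gamma}\Big)+C\sum_a\Delta_a .$$

We have $(1-2\gamma)^{-2}\le1+12\gamma$ and $\ell(y)\le\min\{5\lambda,\ \lambda+4\sqrt\lambda\}$. The choice $\gamma=\frac14\sqrt{\log N/(\lambda+\log N)}$ completes the proof. ∎

## I. Proof of Proposition 6

Fix $\epsilon\in(0,1)$. For a consistent policy and each suboptimal arm $a$, Lai and Robbins (1985, Theorem 2) show that

$$\mathbb P\Big(N_a(T)\ge(1-\epsilon)\frac{2\sigma^2\log T}{\Delta_a^2}\Big)\to1 .$$

Together with consistency, this implies that every pull count tends to infinity in probability.

Put $n=\lfloor(1-\epsilon)2\sigma^2\Delta^{-2}\log T\rfloor-1$. With probability tending to one, arm 2 is chosen in some round $t+1\le T$ with $N_2(t)=n$. Since $t\ge n\to\infty$, the strong law shows that, with probability tending to one, also $|p_i(t)-\theta_i|\le\epsilon\Delta/2$ for all $i$.

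Work on this event and put $y=\alpha(t)/(2n)$. Comparing the indices of arms 2 and 1 gives $y\ge(1-\epsilon)\Delta$. Comparing the indices of arms 2 and $a\ge2$ then gives

$$\frac{ny}{N_a(t)}\le y+\Delta_a-(1-\epsilon)\Delta\le\frac{y\,\Delta_a}{(1-\epsilon)\Delta}.$$

Thus $\Delta_aN_a(T)\ge(1-\epsilon)\Delta n$ for every $a\ge2$. Summing over $a$ and taking expectations,

$$\liminf_{T\to\infty}\frac{\mathcal R(T)}{\log T}\ge(1-\epsilon)^2\,\frac{2k\sigma^2}{\Delta}.$$

Letting $\epsilon\downarrow0$ proves the claim. ∎
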